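# Interference-Free WDM in Nonlinear Optical Fibers with Notched Brick-Walls Filters and a Strong Pilot

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed brick-walls filter is constructed that asymptotically removes the nonlinear interference among $N$ users of a Nonlinear Schrödinger (NLS) channel with ideal distributed amplification and distributed noise. The filter has a finely notched signal band and a narrow channel for a deterministic pilot of power $P$. It depends on $P$ and $N$, and its spectral filling efficiency tends to $1/2$ for every $N$. Suppose the users have equal slots and equal powers, with total power at most $P^{1/3-\delta}$. As $P\to\infty$, each user then achieves $\log(1+\mathrm{SNR})-o(1)$ nats/s per Hz of its slot, without cooperation. A matching upper bound determines the sum capacity. With joint processing, the same formula holds up to signal power $P^{1/2-\delta}$. Signals are periodic and the bounds are uniform in the period, so the block length may tend to infinity before the power does. In particular, the sum capacity, optimized over filters in a fixed frequency window, grows logarithmically with the total launch power, pilot included.

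**Index Terms**—Channel capacity, optical Kerr effect, wavelength division multiplexing, bandlimited communication.

## I. Introduction

Four Wave Mixing (FWM) and cross-phase modulation (XPM) make the standard achievable rates of wavelength division multiplexing (WDM) peak at a finite launch power [1], [2]. It has remained unclear whether capacity itself is limited in this way [3]. García, Ghozlan and Kramer [4] proposed to filter the field continuously along the fiber. They proved that this conserves energy, and that the Sidon channel placement of [5] conserves the energy of every channel. Two obstacles remained. Their decoupled systems with $N$ equal channels fill only a fraction of about $1/(2N)$ of the spectrum, and still have XPM. Moreover, a conserved energy is a single number per transmission and gives no rate in bits per second. The capacity of the filtered channel was left open.

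We overcome both obstacles with a different filter. The available window is $[0,2W)$. The users share its upper half and have total power $S$. A deterministic pilot of power $P$ occupies a narrow channel near frequency $0$. Let $\mathrm{SNR}=S/(N_0W)$, where $N_0$ is the noise spectral density. Our main result, Theorem 10, provides for each large $P$ and each $N$ a filter for which

$$\text{sum capacity}=W\log(1+\mathrm{SNR})+o(1),\qquad P\to\infty .$$

This holds for $S\le P^{1/3-\delta}$ if the users have equal slots and powers and do not cooperate. It holds for $S\le P^{1/2-\delta}$ if the band is processed jointly. The dispersion is arbitrary, and the error term is uniform in $N$ and in the block length.

The upper bound $\log(1+\mathrm{SNR})$ is due to Kramer, Yousefi and Kschischang [6], [7]. Rates that grow without bound have been published for simplified models. These include a single sample of a dispersion-free fiber [8], a model that ignores spectral broadening [9], a split-step model with a fixed number of samples [10], and WDM models with XPM but without FWM [11]. Here the bandwidth is bounded along the whole fiber, all in-band Kerr and signal-noise terms are kept, and the block length may tend to infinity at fixed power.

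The pilot shifts the signal back and forth in frequency through XPM, and the notches reflect it. The combination acts like a dispersion whose strength grows almost linearly with $P$, and this averages out the nonlinearity of the signal. The analysis borrows several known ideas. Controlling the remainder of a perturbation series by an invariant measure is the method of Lukkarinen and Spohn [12]. Our collision constant is a smoothing constant in the sense of Kato [13]. Lemma 3 uses the argument of Young [14], which Chouk and Gubinelli [15] applied to modulated dispersion. Lemma 8 combines a relative energy with a truncation in the style of Yudovich [16].

The result is an existence theorem. The filter is ideal, and it has finitely many passbands of positive width, but these are extremely narrow and depend on $P$ and $N$. We do not prove that a single filter works at all powers.

Section II defines the channel and the rates. Section III shows that strong linear mixing averages out the nonlinearity. Section IV constructs a filter that produces such mixing. Section V controls the pilot and derives the capacity. Section VI lists open problems.

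## II. System Model

Let $q(z,t)$ be the field envelope at distance $z\in[0,L]$ and time $t$. As in [7], the field has period $T$ in $t$. For a set $\mathcal S$ of frequencies, let $\mathbb H_{\mathcal S}\subset L^2[0,T]$ be the span of the orthonormal functions $T^{-1/2}e^{j2\pi ft}$ with $f\in\mathcal S\cap T^{-1}\mathbb Z$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto this space. A bar denotes complex conjugation, a star denotes the adjoint, and logarithms are natural.

A *filter* $\mathcal W$ is a finite union of cells $[kw,(k+1)w)$, with integers $k$ and a cell width $w>0$. The period $T$ is any positive multiple of $1/w$, so that $\dim\mathbb H_{\mathcal W}=|\mathcal W|T$. The spectral filling efficiency is $\eta=|\mathcal W|/(\sup\mathcal W-\inf\mathcal W)$. When distributed amplification cancels the in-band loss, the model of [4] becomes

$$dq=j\big[Dq+\gamma\,\Pi_{\mathcal W}(|q|^2q)\big]dz+\Pi_{\mathcal W}\,d\xi,\qquad D=-\frac{\beta_2}{2}\frac{\partial^2}{\partial t^2}. \tag{1}$$

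Here $\beta_2\in\mathbb R$ and $\gamma>0$. The Fourier coefficients of $\xi$ are independent circularly symmetric Brownian motions of variance $N_0z/L$.

Without noise, (1) is a finite-dimensional Hamiltonian flow that preserves volume and energy. With noise, it has a unique global solution. This solution is the pathwise limit of the *splitting scheme*, which alternates short steps of the noiseless flow with noise increments.

We take $\mathcal W\subset[0,2W)$ and divide $[W,2W)$ into $N$ equal slots $\mathcal S_1,\dots,\mathcal S_N$. User $n$ sends $X_n=\Pi_{\mathcal S_n}q(0)$ with mean power at most $S/N$, and its receiver sees only $Y_n=\Pi_{\mathcal S_n}q(L)$. The pilot lies in $[0,W)$ and has power at most $P$. For independent $X_n$ and a deterministic pilot, the rates

$$R_n=\frac1T I(X_n;Y_n)$$

are simultaneously achievable by coding across frames. The capacity with joint processing is

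$$C_T=\frac1T\sup I\big(q(0);q(L)\big),$$

where the input has mean power at most $S$ in $[W,2W)$ and at most $P$ in $[0,W)$. The sum capacity of the users lies between $\sum_nR_n$ and $C_T$. *Long-block* capacities are defined by the upper limit as $T\to\infty$, with the filter and the powers fixed.

From now on, we rescale $z$, $t$ and $q$ so that $L=W=\gamma=1$. Then $\mathrm{SNR}=S/N_0$. Our filters have the form

$$\mathcal W=\mathcal P\cup\mathcal B,\qquad \mathcal P=[0,2\epsilon),\qquad \mathcal B\subset[1+2\epsilon,2),\qquad 0<\epsilon<\tfrac14. \tag{2}$$

The pilot channel $\mathcal P$ and the signal band $\mathcal B$ are then energy-decoupled in the sense of [4].

**Lemma 1.** *If $q=a+b$ with $a\in\mathbb H_{\mathcal P}$ and $b\in\mathbb H_{\mathcal B}$, then*

$$\Pi_{\mathcal W}(|q|^2q)=\Pi_{\mathcal P}\big[(|a|^2+2|b|^2)a\big]+\Pi_{\mathcal B}\big[(|b|^2+2|a|^2)b\big].$$

*The noiseless flow conserves $\|a\|^2$ and $\|b\|^2$ separately.*

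*Proof.* The spectrum of the first bracket lies below $1$, and that of the second lies above $4\epsilon$. The remaining products $a^2\bar b$ and $b^2\bar a$ lie below $0$ and above $2$, respectively. The energies are conserved because the factors in parentheses are real. ∎

## III. Averaging of the Nonlinearity

In this section, we replace the pilot by a prescribed linear operator. Let $|\mathcal B|\le1$, let $H$ be Hermitian on $\mathbb H_{\mathcal B}$, and consider

$$db=j\big[Hb+\Pi_{\mathcal B}(|b|^2b)\big]dz+\Pi_{\mathcal B}\,d\xi . \tag{3}$$

We call a vector *white with variance $\sigma$* if its coordinates are independent circularly symmetric Gaussians of variance $\sigma$. The input $b(0)$ is white with variance $S$.

**Lemma 2.** *The field $b(z)$ is white with variance $\sigma(z)=S+N_0z$.*

*Proof.* A white density depends only on the energy, so the noiseless flow preserves it. Each noise increment adds its own variance. The claim thus holds for the splitting scheme, and hence for its limit. ∎

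We write $\sigma_1=S+N_0$.

### A. The Collision Constant

Let $M:\mathbb H_{\mathcal B}\otimes\mathbb H_{\mathcal B}\to L^2[0,T]$ be the product map $M(b_1\otimes b_2)=b_1b_2$. The operator $MM^*$ multiplies the Fourier coefficient at frequency $f$ by

$$\frac1T\,\#\big\{(f_1,f_2)\in(\mathcal B\cap T^{-1}\mathbb Z)^2: f_1+f_2=f\big\}. \tag{4}$$

In particular, $\|M\|^2\le|\mathcal B|\le1$.

**Definition 1.** Let $U_z=e^{jzH}$ and $h(z)=(U_z\otimes U_z)^*M^*M(U_z\otimes U_z)$. The *collision constant* of $H$ is the operator norm

$$\Lambda(H)=\Big\|\int_0^1h(z)\,dz\Big\|.$$

This number bounds the total overlap of the intensities of any two unit-energy pulses that propagate linearly.

Fix an orthonormal basis $(e_i)$ of $\mathbb H_{\mathcal B}$ and let $\phi_i=U_ze_i$. The operator $h(z)$ satisfies $0\le h(z)\le I$, and its entries

$$h_{ik,lm}=\int_0^T\bar\phi_i\bar\phi_k\phi_l\phi_m\,dt$$

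are symmetric in $i,k$ and in $l,m$. Every orthonormal basis has $\sum_k|\phi_k(t)|^2=|\mathcal B|$. The partial trace of $h$ is therefore

$$(\operatorname{Tr}_2h)_{il}=\sum_kh_{ik,lk}=|\mathcal B|\,\delta_{il}. \tag{5}$$

### B. Evolution of Wick Polynomials

We remove the linear evolution and the mean nonlinear phase by setting

$$x(z)=e^{-j\varphi(z)}U_z^*\,b(z),\qquad \varphi(z)=2|\mathcal B|\int_0^z\sigma(s)\,ds. \tag{6}$$

The vector $x(z)$ is again white with variance $\sigma=\sigma(z)$.

Let $\partial_i$ and $\bar\partial_i$ be the derivatives with respect to $x_i$ and $\bar x_i$. The Wick ordering of a polynomial $Q$ in $(x,\bar x)$ is

$${:}Q{:}=\exp\Big(-\sigma\sum_i\partial_i\bar\partial_i\Big)Q .$$

By (5), the phase $\varphi$ removes exactly the contractions of the cubic term, so

$$dx_i=j\sum_{k,l,m}h_{ik,lm}\,{:}\bar x_kx_lx_m{:}\,dz+d\zeta_i .$$

Here $\zeta$ is a white Brownian motion of variance $N_0z$, independent of $x(0)$.

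We apply Itô's formula to ${:}Q_z{:}$, where the coefficients of $Q_z$ are deterministic and differentiable in $z$. Since $\sigma'=N_0$, the derivative of the Wick ordering cancels the Itô correction. For the drift, we use Wick's product rule [17, Ch. 3]

$${:}Q_1{:}\;{:}Q_2{:}={:}\,Q_1(x+\sigma\bar\partial,\ \bar x+\sigma\partial)\,Q_2\,{:}$$

in which the derivatives act on $Q_2$ only. The result is

$$d\,{:}Q_z{:}={:}(\partial_z+\mathcal L_z)Q_z{:}\,dz+\sum_i\big({:}\partial_iQ_z{:}\,d\zeta_i+{:}\bar\partial_iQ_z{:}\,d\bar\zeta_i\big), \tag{7}$$

where, with all derivatives placed on the right,

$$\begin{aligned}\mathcal L_z=j\sum_{i,k,l,m}h_{ik,lm}\big[&(\bar x_k+\sigma\partial_k)(x_l+\sigma\bar\partial_l)(x_m+\sigma\bar\partial_m)\,\partial_i\\ &-(\bar x_i+\sigma\partial_i)(\bar x_k+\sigma\partial_k)(x_m+\sigma\bar\partial_m)\,\bar\partial_l\big].\end{aligned}$$

On expanding, the terms with four derivatives cancel. So do the terms $2\sigma\bar x_kx_m\partial_i\bar\partial_l$. What remains is

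$$\begin{aligned}\mathcal L_z=j\sum_{i,k,l,m}h_{ik,lm}\big[&(\bar x_kx_lx_m\partial_i-\bar x_i\bar x_kx_m\bar\partial_l)+\sigma\,(x_lx_m\partial_i\partial_k-\bar x_i\bar x_k\bar\partial_l\bar\partial_m)\\ &+\sigma^2(x_m\partial_i\partial_k\bar\partial_l-\bar x_k\partial_i\bar\partial_l\bar\partial_m)\big].\end{aligned} \tag{8}$$

The second cancellation matters because $\Lambda(H)$ would not control those terms.

Treat $y=(x,\bar x)$ as a list of independent variables. For $Q=\sum_\beta Q_\beta y^\beta$, with multi-indices $\beta$, define

$$\|Q\|^2=\sum_\beta|Q_\beta|^2\,\beta!\,\sigma_1^{|\beta|}.$$

The Wick monomials ${:}y^\beta{:}$ are orthogonal and have second moments $\beta!\,\sigma^{|\beta|}$. We thus have, at every $z\in[0,1]$,

$$\mathbb E\big|{:}Q{:}\big|^2\le\|Q\|^2,\qquad \sum_i\big(\|\partial_iQ\|^2+\|\bar\partial_iQ\|^2\big)\le\frac{\deg Q}{\sigma_1}\|Q\|^2. \tag{9}$$

Let $I_0$ be the identity, and define the iterated integrals

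$$I_k(s,s')=\int_{s<z_1<\dots<z_k<s'}\mathcal L_{z_1}\cdots\mathcal L_{z_k}\,dz_1\cdots dz_k .$$

**Lemma 3.** *Let $0<\alpha<1/2$ and $\kappa=\sigma_1\Lambda(H)^\alpha$. On polynomials of degree at most $d_0$, and for $0\le s<s'\le1$, we have*

$$\|\mathcal L_z\|\le C\sigma_1,\qquad \|I_k(s,s')\|\le C\kappa^k(s'-s)^{k(1-\alpha)},$$

*where $C$ depends only on $\alpha$, $k$ and $d_0$.*

*Proof.* Let $\tau=s'-s$ and $\Lambda=\Lambda(H)$. The integral of (8) involves the operators

$$\tilde h=\int_s^{s'}(\sigma/\sigma_1)^i\,h(z)\,dz,\qquad i=0,1,2.$$

They are positive, and $\|\tilde h\|\le\min(\Lambda,\tau)$. Now regard $\tilde h$ as a matrix with one index on one side and three on the other. By the symmetries of $h$, the choice of the single index does not affect the norm. The squared norm is $\|\operatorname{Tr}_2\tilde h^2\|$. Since $\tilde h^2\le\|\tilde h\|\tilde h$, equation (5) bounds it by $\tau\min(\Lambda,\tau)$. In both arrangements, the norm of $\tilde h$ is therefore at most

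$$\sqrt{\tau\min(\Lambda,\tau)}\le\min\big(\tau,\ \Lambda^\alpha\tau^{1-\alpha}\big). \tag{10}$$

A homogeneous polynomial of degree $m$ is a symmetric tensor, and $\|Q\|$ is $(m!\,\sigma_1^m)^{1/2}$ times the Euclidean norm of this tensor. Consider a term of (8) with $m_1$ multiplications and $m_2$ derivatives. Up to a combinatorial factor, it applies its coefficient matrix to $m_2$ indices of the tensor and then symmetrizes. Its norm is thus at most $C\sigma_1^{(m_1-m_2)/2}$ times the norm of that matrix.

Including the powers of $\sigma$ in (8), each term of $I_1(s,s')$ has norm at most $C\sigma_1$ times (10). This proves the case $k=1$. Dividing by $\tau$ and letting $\tau\to0$ gives the bound on $\mathcal L_z$.

For $k\ge2$, we use induction on $k$, for all $d_0$ at once. If $u$ is the midpoint of $[s,s']$, then

$$I_k(s,s')=I_k(s,u)+I_k(u,s')+\sum_{i=1}^{k-1}I_i(s,u)I_{k-i}(u,s').$$

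Let $\omega(\tau)$ be the supremum of $\|I_k\|$ over intervals of length $\tau$. The induction hypothesis gives

$$\omega(\tau)\le2\omega(\tau/2)+C\kappa^k\tau^{k(1-\alpha)}.$$

Iterate this inequality. The resulting geometric series converges because $k(1-\alpha)>1$. The term $2^i\omega(2^{-i}\tau)$ tends to zero because $\omega(\tau)\le(C\sigma_1\tau)^k$. ∎

### C. Input-Output Relation

**Theorem 4.** *Let $0<\alpha<1/2$, let $K\ge1$ be an integer, and suppose that $\kappa=\sigma_1\Lambda(H)^\alpha\le1$. There is a polynomial map $\Phi$ such that, for every coordinate $i$,*

$$\mathbb E\big|x_i(1)-\Phi_i(x(0))-\zeta_i(1)\big|^2\le C\big(N_0\kappa^2+\sigma_1^3\kappa^{2K}\big), \tag{11}$$

$$\mathbb E\big|\Phi_i(x(0))-x_i(0)\big|^2\le C\sigma_1\kappa^2. \tag{12}$$

*The constant $C$ depends only on $\alpha$ and $K$.*

*Proof.* Let $Q_z=\sum_{k=0}^KI_k(z,1)x_i$, which has degree at most $2K+1$. Then

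$$Q_1=x_i,\qquad(\partial_z+\mathcal L_z)Q_z=\mathcal L_zI_K(z,1)x_i .$$

Let $\Phi_i$ be the Wick ordering of $Q_0$ at $z=0$. Since $\|x_i\|^2=\sigma_1$, Lemma 3 gives $\|Q_z-x_i\|^2\le C\sigma_1\kappa^2$. With (9), this proves (12).

Next, integrate (7) over $[0,1]$. By (9) and Lemma 3, the drift has second moment at most $C\sigma_1^3\kappa^{2K}$. The stochastic integral of the term $x_i$ is $\zeta_i(1)$. By Itô's isometry and (9), the stochastic integral of $Q_z-x_i$ has second moment at most $CN_0\kappa^2$. This proves (11). ∎

**Remark 1.** No constant in Theorem 4 depends on $T$. The remainder is evaluated on the exact solution, whose law is known from Lemma 2, so no bound on the peak amplitude is needed.

## IV. Filter Design

By Lemma 1, a pilot with intensity $V$ adds the operator $2\Pi_{\mathcal B}V$ to the signal equation. We now choose $V\le P$ and $\mathcal B$ so that the collision constant is almost as small as $1/P$.

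### A. A Chain of Frequencies Between Two Notches

A sinusoidal intensity couples equally spaced frequencies, and two notches cut this chain to a finite path. Let $A$ be the adjacency matrix of the path $1,\dots,p-1$. Define the return amplitude

$$g(s,\theta)=\frac1p\sum_{m,m'=1}^{p-1}\big(e^{jsA}\big)_{mm'}\,e^{j(m-m')\theta}.$$

Clearly, $|g(-s,\theta)|=|g(s,\theta)|\le1$. The next lemma shows that the loss of amplitude can be much larger than the fraction $1/p$ of blocked frequencies.

**Lemma 5.** *There is an absolute constant $s_0\ge1$ such that, for $s_0\le s\le p^{1/4}$ and all $\theta$,*

$$|g(s,\theta)|\le1-\frac{\sqrt s}{80p}.$$

*Proof.* Let $\phi=(e^{-jm\theta})_{m=1}^{p-1}$ and $\lambda=2\cos\theta$. In terms of the unit vectors $\delta_m$,

$$\chi=(A-\lambda)\phi=-\delta_1-e^{-jp\theta}\delta_{p-1}.$$

We have $p|g|=|p-1-F|$, where $F=\phi^*(1-e^{js(A-\lambda)})\phi$. Taylor's formula gives

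$$|F|\le s|\phi^*\chi|+\tfrac12s^2\|\chi\|^2\le3s^2 .$$

The eigenvalues of $A$ are $\lambda_l=2\cos(\pi l/p)$, with eigenvectors $\psi_l(m)=\sqrt{2/p}\,\sin(\pi lm/p)$. Hence

$$(\lambda_l-\lambda)^2|\psi_l^*\phi|^2=|\psi_l^*\chi|^2=\frac2p\sin^2\frac{\pi l}p\ \big|1-(-1)^le^{-jp\theta}\big|^2.$$

For one parity of $l$, the last factor is at least $2$. Choose an interval $\mathcal I\subset[\lambda-1/s,\lambda+1/s]$ of length $1/(2s)$ on which $|u|\le2-1/(2s)$. On this interval, $1-u^2/4\ge1/(4s)$.

All terms of

$$\Re F=\sum_l\big(1-\cos s(\lambda_l-\lambda)\big)|\psi_l^*\phi|^2$$

are nonnegative. Keep those of the chosen parity with $\lambda_l\in\mathcal I$, and use $1-\cos y\ge y^2/3$ for $|y|\le1$. Comparing the resulting Riemann sum with its integral gives

$$\Re F\ge\frac{s^2}3\Big[\frac1\pi\int_{\mathcal I}\sqrt{1-u^2/4}\,du-O(1/p)\Big]\ge\frac{\sqrt s}{12\pi}-O(s^2/p)\ge\frac{\sqrt s}{40}$$

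for large $s_0$. Since $s^4\le p$, we obtain, again for large $s_0$,

$$|p-1-F|^2\le(p-1)^2-(p-1)\frac{\sqrt s}{20}+9s^4\le(p-1)^2-(p-1)\frac{\sqrt s}{40}.$$

Taking square roots gives $p|g|\le p-1-\sqrt s/80$. ∎

### B. Construction

We combine many such chains, one for each digit of the frequency index. For large $P$, set

$$\ell=\lceil\log P\rceil,\qquad p=16\ell^{32},\qquad J=80p/\ell^3,\qquad d=2\ell J,\qquad G=p^d.$$

Let the weights $v_0,\dots,v_{d-1}$ take each of the values $2^{-k}P/(8J)$, $0\le k<2\ell$, exactly $J$ times. The pilot intensity profile is

$$V(\theta)=1+\sum_{i=0}^{d-1}v_i\big(1+\cos p^i\theta\big),\qquad 1\le V\le1+P/2\le P. \tag{13}$$

Let $\mathcal X$ be the set of integers in $[0,G)$ whose $d$ digits in base $p$ are all nonzero.

A second integer $r$ sets the frequency resolution:

$$w=\frac1{r^2G},\qquad\Delta=rw,\qquad\epsilon=\lceil\sqrt r\,\rceil\,\Delta .$$

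Until the end of Section V-A, the symbol $o(1)$ refers to $r\to\infty$ with $P$ and $N$ fixed, and it is uniform in $T$.

Given offsets $u_0,\dots,u_{r-1}\in\{0,\dots,G-1\}$, define the set of integers

$$\mathcal Y=\{c+r(u_c+Gl):\ 0\le c<r,\ 0\le l<r\}.$$

The *cluster* of $y\in\mathcal Y$ is the union of the cells

$$1+wy+m\Delta+[0,w),\qquad m\in\mathcal X.$$

The clusters are disjoint. Each has measure $r^{-2}(1-1/p)^d$ and diameter at most $1/r$. Let $\mathcal B_n$ be the union of the clusters contained in $\mathcal S_n\cap[1+2\epsilon,2)$. Our filter is (2) with $\mathcal B=\bigcup_n\mathcal B_n$.

It remains to choose the offsets. Let $\mathcal F=1+w\mathcal Y+[0,w)$, and let $M_{\mathcal F}$ be the product map on $\mathbb H_{\mathcal F}\otimes\mathbb H_{\mathcal F}$. Write $\operatorname{tri}(f)=\max(0,1-|f-1|)$.

**Lemma 6.** *The offsets can be chosen, independently of $T$, so that the Fourier multiplier $M_{\mathcal F}M_{\mathcal F}^*$ equals $G^{-2}\operatorname{tri}(f-2)+o(1)$, uniformly in $f$.*

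*Proof.* Let $\nu(k)$ be the number of pairs $(y,y')\in\mathcal Y^2$ with $y+y'=k$. By (4), the multiplier at $f\in2+w[k,k+1)$ is a convex combination of $w\nu(k-1)$ and $w\nu(k)$.

For given $k$ and $c$, the congruence $c+c'\equiv k\pmod r$ determines $c'$. We further need

$$u_c+u_{c'}\equiv(k-c-c')/r\pmod G. \tag{14}$$

If (14) holds, then $l+l'$ is determined and lies within $2$ of $k/(rG)$. The number of pairs $(l,l')$ is then $r\operatorname{tri}(wk)+O(1)$.

Choose the offsets independently and uniformly. Condition (14) has probability $1/G$, except possibly for the at most two values of $c$ with $c=c'$. Changing one offset changes the number of $c$ that satisfy (14) by at most $2$. By McDiarmid's inequality [18], this number deviates from its mean by more than $r^{2/3}$ with probability at most $2\exp(-r^{1/3}/2)$.

The number depends only on $k$ modulo $rG$. For large $r$, a union bound thus gives offsets for which it is $r/G+O(r^{2/3})$ for all $k$. Therefore $w\nu(k)=G^{-2}\operatorname{tri}(wk)+o(1)$. ∎

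### C. Collision Constant of the Design

**Theorem 7.** *Let $H=D+2\Pi_{\mathcal B}V(2\pi\Delta t)$ on $\mathbb H_{\mathcal B}$. Then $H$ leaves every $\mathbb H_{\mathcal B_n}$ invariant. For large $P$, for $r\ge r_0(P,N)$ and for every $T$,*

$$N|\mathcal B_n|\ge1-\frac{161}{\ell^2},\qquad\Lambda(H)\le\frac{C\ell^{37}}P, \tag{15}$$

*where $C$ depends only on $\beta_2$.*

*Proof.* For each $c$, the clusters repeat with period $1/r$. Each slot therefore contains $r^2(1/N+o(1))$ retained clusters. As $(1-1/p)^d\ge1-160/\ell^2$, the first bound follows.

Let $\mathcal B'$ be the union of all clusters, and let $H'=2\Pi_{\mathcal B'}V(2\pi\Delta t)$. Let $E$ be multiplication by $e^{j2\pi\Delta t}$. Then

$$\mathbb H_{\mathcal B'}=\bigoplus_{m\in\mathcal X}E^m\,\mathbb H_{\mathcal F},\qquad 2V(2\pi\Delta t)=\text{const}+\sum_iv_i\big(E^{p^i}+E^{-p^i}\big).$$

A shift by $\pm p^i\Delta$ preserves $c$ and changes digit $i$ of $m$ by $\pm1$ modulo $p$. If this digit becomes zero, the frequency leaves $\mathcal B'$. Otherwise it stays in its cluster. Thus every cluster spans an invariant subspace of $H'$, and also of $D$. This proves the invariance claim. It also shows that, up to a scalar phase, $U'_z=e^{jzH'}$ acts on the index $m$ by the matrix

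$$\Gamma(z)=\bigotimes_{i=0}^{d-1}e^{jzv_iA}.$$

Let $M$ be the product map of $\mathcal B'$. We have, up to a phase,

$$M(U'_z\otimes U'_z)M^*=\sum_{m_1,m_2,m_1',m_2'\in\mathcal X}\Gamma_{m_1m_1'}\Gamma_{m_2m_2'}\ E^{m_1+m_2}\,M_{\mathcal F}M_{\mathcal F}^*\,E^{-m_1'-m_2'}.$$

By Lemma 6 and $\Delta\to0$, the commutator of $E$ with $M_{\mathcal F}M_{\mathcal F}^*$ has norm $o(1)$. The set $\mathcal X$ does not depend on $r$. Uniformly in $z$, the right side therefore equals

$$M_{\mathcal F}M_{\mathcal F}^*\Big(\sum_{m,m'}\Gamma_{mm'}E^{m-m'}\Big)^2+o(1).$$

The inner sum is multiplication by $G\prod_ig(v_iz,\,2\pi p^i\Delta t)$. Hence

$$\big\|M(U'_z\otimes U'_z)M^*\big\|\le\prod_{i=0}^{d-1}\sup_\theta|g(v_iz,\theta)|^2+o(1). \tag{16}$$

Let $z_*=8J\ell^8/P$. If $z_*\le|z|\le1$, then at least $J$ of the numbers $v_i|z|$ lie in $[\ell^8,2\ell^8]$. By Lemma 5, the product in (16) is then at most

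$$\Big(1-\frac{\ell^4}{80p}\Big)^{2J}\le e^{-2\ell}\le P^{-2}.$$

For all other $z$, it is at most $1$.

Let $\mathcal K$ map a tensor $\psi$ to the function $M(U'_z\otimes U'_z)\psi$ in $L^2([0,1]\times[0,T])$. Then $\Lambda(H')=\|\mathcal K^*\mathcal K\|=\|\mathcal K\mathcal K^*\|$. The operator $\mathcal K\mathcal K^*$ is a convolution in $z$ with the kernel estimated in (16). Consequently,

$$\Lambda(H')\le2z_*+2P^{-2}+o(1)=O(\ell^{37}/P)$$

for large $r$. The restriction $H_0$ of $H'$ to $\mathbb H_{\mathcal B}$ satisfies $\Lambda(H_0)\le\Lambda(H')$.

Finally, we add the dispersion. With $U^0_z=e^{jzH_0}$, Duhamel's formula reads

$$U_z\otimes U_z=U^0_z\otimes U^0_z+j\int_0^z(U^0_{z-s}\otimes U^0_{z-s})(D\otimes I+I\otimes D)(U_s\otimes U_s)\,ds .$$

Apply $M$ and use Minkowski's inequality to obtain $\Lambda(H)\le(1+2\|D\|)^2\Lambda(H_0)$. On $\mathbb H_{\mathcal B}$ we have $\|D\|\le8\pi^2|\beta_2|$. ∎

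## V. Capacity of the Filtered Channel

### A. Propagation of the Pilot

In the actual channel (1), the pilot is disturbed by noise and by the signal. We show that these disturbances vanish as its channel becomes narrow, uniformly in $T$.

Let $\psi(z,\theta)=\sqrt{V(\theta)}\,e^{jzV(\theta)}$, which solves $\partial_z\psi=j|\psi|^2\psi$. Let $\psi_r$ be its partial Fourier sum in $\theta$ over the orders $|k|<\sqrt r$. With $\varphi$ from (6), define

$$a(z,t)=e^{j\varphi(z)+j2\pi\epsilon t}\,\psi_r(z,2\pi\Delta t). \tag{17}$$

This function lies in $\mathbb H_{\mathcal P}$. The launched pilot is $a(0,\cdot)$, and its power is at most $P$ by (13) and Bessel's inequality.

For a random function $F$ of time, we write $\langle F\rangle=\mathbb E\,\frac1T\int_0^TF\,dt$.

**Lemma 8.** *Let $b$ solve (3), with $H$ from Theorem 7 and a white input of variance $S\le P$. Let $q$ solve (1) with the same noise and with $q(0)=a(0)+b(0)$. Then*

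$$\big\langle|q(1)-a(1)-b(1)|^2\big\rangle\to0\qquad\text{as }r\to\infty,$$

*uniformly in $T$ and $S$.*

*Proof.* Constants may depend on $P$ and on the fiber, but not on $r$, $T$ or $S$. Let $\tilde q=a+b$. Its drift is

$$\mu=\partial_za+jHb+j\Pi_{\mathcal B}(|b|^2b).$$

Put $e=q-\tilde q$ and $\chi=|q|^2q-|\tilde q|^2\tilde q$. By Lemma 1,

$$de=\big[jDe+j\Pi_{\mathcal W}\chi+\rho\big]dz+\Pi_{\mathcal P}\,d\xi,\qquad e(0)=0, \tag{18}$$

with the residual

$$\begin{aligned}\rho={}&\big[jDa+j\Pi_{\mathcal P}(|a|^2a)+j\varphi'a-\partial_za\big]\\&+2j\Pi_{\mathcal P}\big[(|b|^2-\mathbb E|b|^2)\,a\big]+2j\Pi_{\mathcal B}\big[(|a|^2-V(2\pi\Delta t))\,b\big].\end{aligned}$$

We use the following tail bound [17, Thm. 6.7]. A polynomial $X$ of degree $k$ in Gaussian variables satisfies

$$\Pr\big(|X|>s\,(\mathbb E|X|^2)^{1/2}\big)\le\exp(-c_ks^{2/k}),\qquad s\ge2, \tag{19}$$

where $c_k>0$ depends only on $k$.

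*Step 1: The residual is small.* The function $\psi$ is smooth and independent of $r$. Its Fourier series thus converges absolutely, uniformly in $z$. The sum of the absolute Fourier coefficients is a submultiplicative norm, and frequency projections do not increase it. Hence the first bracket of $\rho$ tends to zero uniformly; note that $Da=O(\epsilon^2)$. Similarly, $|a|^2-V\to0$ uniformly, so the last term of $\rho$ has variance $o(1)$ at every point.

The kernel $k_{\mathcal S}$ of $\Pi_{\mathcal S}$ satisfies $\|k_{\mathcal S}\|^2=|\mathcal S|$ for $\mathcal S=\mathcal P,\mathcal B$. The covariance kernel of $|b|^2$ is $\sigma^2|k_{\mathcal B}(t-t')|^2$, which defines an operator of norm at most $\sigma^2$. The middle term of $\rho$ therefore has variance at most $8\epsilon\sigma^2\|a\|_\infty^2=o(1)$. By (19), we conclude that $\langle|\rho|^4\rangle=o(1)$.

*Step 2: The reference field is rarely large.* At each $(z,t)$, the values $\tilde q$ and $\mu$ are Gaussian polynomials of degrees $1$ and $3$. Their second moments are bounded. Indeed, $\mathbb E|(Hb)(t)|^2\le\sigma\|H\|^2$. The process $\Pi_{\mathcal B}(|b|^2b)$ is stationary in $t$, so its second moment is at most $\mathbb E|b|^6$. Let $Z=1+|\tilde q|^2+|\mu|^{2/3}$. By (19),

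$$\langle Z^6\,1_{Z>\lambda}\rangle\le C\exp(-c\lambda),\qquad\lambda\ge1. \tag{20}$$

*Step 3: Relative energy.* Define

$$\mathcal E=|\tilde q+e|^4-|\tilde q|^4-4|\tilde q|^2\,\Re(\tilde q\bar e)=\big(2\Re(\tilde q\bar e)+|e|^2\big)^2+2|\tilde q|^2|e|^2.$$

We have $|e|^4\le4\mathcal E$ and $|\chi|\le C(|\tilde q|^2|e|+|e|^3)$, so that $|e||\chi|\le C\mathcal E$. From (18),

$$\frac d{dz}\langle|e|^2\rangle\le C\langle\mathcal E\rangle+\langle|e|^2\rangle+o(1). \tag{21}$$

Regard $\mathcal E$ as a function of $\tilde q$ and $e$. Its real gradient in $e$ is $4\chi$, and its gradient in $\tilde q$ is bounded by $C(|\tilde q||e|^2+|e|^3)$. The term $j\Pi_{\mathcal W}\chi$ in (18) does not contribute to the derivative of $\langle\mathcal E\rangle$, because $\int\bar\chi\,\Pi_{\mathcal W}\chi\,dt$ is real.

The noises that drive $\tilde q$ and $e$ are independent. Their Itô corrections are at most $C|e|^2$ and $C\epsilon(|\tilde q|^2+|e|^2)$, respectively. For each $T$ all moments are finite, so the stochastic integrals have mean zero. With $u=|e|+|De|+|\rho|$, we obtain

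$$\frac d{dz}\langle\mathcal E\rangle\le C\big\langle Z^2u^2+Z^{3/2}u^3+u^4\big\rangle+o(1). \tag{22}$$

For $\lambda\ge1$, Young's inequality on the sets $\{Z\le\lambda\}$ and $\{Z>\lambda\}$ gives

$$Z^2u^2+Z^{3/2}u^3+u^4\le C\big(\lambda^2u^2+\lambda u^4+Z^61_{Z>\lambda}\big).$$

The spectrum of $e$ lies in $[0,2)$. Bernstein's inequality thus gives $\langle|De|^k\rangle\le C\langle|e|^k\rangle$ for $k=2,4$. Let $F_\lambda=\langle\lambda|e|^2+\mathcal E\rangle$. Combining Step 1 with (20)–(22), we have

$$\frac d{dz}F_\lambda\le C_1\lambda F_\lambda+C\exp(-c\lambda)+\lambda^2o(1),$$

with constants independent of $\lambda$.

*Step 4: Iteration.* Suppose that $F_1(s)=o(1)$, as is true for $s=0$. Then $F_\lambda(s)=o(1)$ for each fixed $\lambda$. For $0\le z-s\le c/(2C_1)$, Gronwall's inequality gives

$$\limsup_{r\to\infty}\ \sup_{T,S}F_1(z)\le C\exp(-c\lambda/2).$$

Letting $\lambda\to\infty$ shows that $F_1(z)=o(1)$. Finitely many such steps reach $z=1$. ∎

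### B. Achievable Rates and Sum Capacity

The actual output is close to a white vector in mean square. The next lemma shows that this is enough to bound the mutual information.

**Lemma 9.** *Let $X,Y,Y'$ be random vectors in $\mathbb C^m$, with $Y'$ white of variance $\sigma_1$. Suppose that $\mathbb E\|Y-Y'\|^2\le m\nu^2$ with $\nu>0$, and that $\mathbb E\|Y-\Psi(X)\|^2\le mN_1$ for some function $\Psi$. Then*

$$I(X;Y)\ge m\log\frac{\sigma_1}{(1+\nu)(N_1+\nu)}.$$

*Proof.* Let $\hat Y$ be $Y$ plus an independent white vector of variance $\nu$, and let $\mathsf h$ denote differential entropy. Data processing and the maximum entropy bound give

$$\mathsf h(\hat Y)-m\log(\pi e\nu)=I(Y;\hat Y)\ge I(Y';\hat Y)\ge m\log\frac{\sigma_1}{\nu+\nu^2}.$$

We also have $\mathsf h(\hat Y|X)\le m\log(\pi e(N_1+\nu))$. The claim follows from $I(X;Y)\ge I(X;\hat Y)$. ∎

We can now state the main result.

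**Theorem 10.** *Fix $\beta_2\in\mathbb R$, $N_0>0$ and $0<\delta<1/3$, in units with $L=W=\gamma=1$. There is a function $\varepsilon(P)\to0$, independent of $N$, with the following property. For every large $P$ and every $N\ge1$, there are a filter $\mathcal W\subset[0,2)$ with $|\eta-1/2|\le\varepsilon(P)$ and a deterministic pilot of power at most $P$ such that the following statements hold for every period $T$ that is a multiple of $1/w$.*

*(a) If $S\le P^{1/3-\delta}$, independent Gaussian inputs of power at most $S/N$ give*

$$R_n\ge\frac1N\big[\log(1+\mathrm{SNR})-\varepsilon(P)\big],\qquad n=1,\dots,N.$$

*(b) If $S\le P^{1/2-\delta}$, then $C_T\ge\log(1+\mathrm{SNR})-\varepsilon(P)$.*

*(c) For every $S$, we have $C_T\le\log(1+\mathrm{SNR})+\varepsilon(P)$.*

*In particular, the long-block sum capacity in case (a), and the long-block capacity with joint processing in case (b), are within $\varepsilon(P)$ of $\log(1+\mathrm{SNR})$.*

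*Proof.* Use the filter of Section IV-B and the pilot (17). Choose $r$ so large that (15) holds, that the error in Lemma 8 is at most $1/(NP)$, and that

$$2\epsilon\log\Big(1+\frac P{2\epsilon N_0}\Big)\le\frac1P. \tag{23}$$

From here on, $o(1)$ refers to $P\to\infty$ and is uniform in $N$, $T$ and the allowed values of $S$. By (2) and (15), we have $\eta=1/2+o(1)$.

Let user $n$ send a white vector of variance $S$ in $\mathbb H_{\mathcal B_n}$. Its power is $S|\mathcal B_n|\le S/N$. Choose a basis adapted to these subspaces, and set

$$\tilde Y=e^{-j\varphi(1)}U_1^*\,\Pi_{\mathcal B}\,q(1).$$

By Theorem 7, the component $\tilde Y_n$ of $\tilde Y$ in $\mathbb H_{\mathcal B_n}$ is a fixed unitary function of $Y_n$. By Lemma 8 and (15), the mean-square distance per coordinate between $\tilde Y$ and $x(1)$ is at most $2/P$ in every slot. By Lemma 2, $x(1)$ is white with variance $\sigma_1$.

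Apply Theorem 4 with $\alpha=(1-\delta)/2$ and $K=\lceil2/\delta\rceil$. By (15),

$$\kappa\le\sigma_1P^{-(1-\delta)/2+o(1)}.$$

In case (b), we have $\kappa\le P^{-\delta/2+o(1)}$ and $\sigma_1^3\kappa^{2K}\le P^{-1/2+o(1)}$. The right side of (11) thus tends to zero. Hence $\tilde Y-\Phi(x(0))$ has mean square $N_0+o(1)$ per coordinate. Lemma 9 gives

$$C_T\ge|\mathcal B|\big[\log(1+S/N_0)-o(1)\big].$$

Since $1-|\mathcal B|=O(\ell^{-2})$ and $\log(1+S/N_0)=O(\ell)$, statement (b) follows.

In case (a), we also have $\sigma_1\kappa^2\le P^{-2\delta+o(1)}$, so the right side of (12) tends to zero as well. Let $Z_n$ be the component of $\zeta(1)$ in $\mathbb H_{\mathcal B_n}$. Then

$$\frac1{|\mathcal B_n|T}\,\mathbb E\big\|\tilde Y_n-X_n-Z_n\big\|^2=o(1). \tag{24}$$

Apply Lemma 9 in slot $n$, with $\Psi$ the identity. Together with (15), this proves (a).

For (c), we follow [6], [7] and first consider the splitting scheme. The noiseless steps preserve entropy. The entropy power inequality, applied at each noise step, gives

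$$\mathsf h\big(q(1)\,|\,q(0)\big)\ge|\mathcal W|T\log(\pi eN_0).$$

By Lemma 1, the output powers in $\mathcal B$ and $\mathcal P$ are at most $S+N_0|\mathcal B|$ and $P+2\epsilon N_0$. The maximum entropy bound for these two parts yields

$$\frac1TI\big(q(0);q(1)\big)\le|\mathcal B|\log\Big(1+\frac S{N_0|\mathcal B|}\Big)+2\epsilon\log\Big(1+\frac P{2\epsilon N_0}\Big).$$

This bound passes to the limit of the splitting scheme by lower semicontinuity of mutual information. The first term increases with $|\mathcal B|\le1$, and (23) bounds the second. ∎

Equation (24) says that, after a linear equalizer, each user sees an additive white Gaussian noise channel up to a vanishing mean-square error. This includes the effects of XPM and of signal-noise mixing.

We finally charge the pilot to the power budget and restore the units.

**Corollary 11.** *Fix the fiber and the window $[0,2W)$. Let $C^\star_N(P_{\rm tot})$ be the long-block sum capacity of $N$ non-cooperating users, optimized over filters in this window and over $S+P\le P_{\rm tot}$. As $P_{\rm tot}\to\infty$, uniformly in $N$,*

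$$\Big(\frac13-o(1)\Big)W\log P_{\rm tot}\le C^\star_N(P_{\rm tot})\le\big(2+o(1)\big)W\log P_{\rm tot}.$$

*With joint processing, $1/3$ can be replaced by $1/2$.*

*Proof.* Apply Theorem 10 with $P=P_{\rm tot}/2$ and $S=P^{1/3-\delta}$ or $S=P^{1/2-\delta}$, and then let $\delta\to0$. For the upper bound, repeat the proof of part (c) with the total energy and $|\mathcal W|\le2W$. ∎

**Remark 2.** Theorem 10 is consistent with the efficiency bound $1/(2N)$ of [4]. That bound concerns exact energy conservation in every channel for all launch signals. Here only the pilot is exactly decoupled, while the users are decoupled asymptotically and for Gaussian inputs.

**Remark 3.** The efficiency $1/2$ is the best possible for a narrow pilot that is separated as in Lemma 1. If no FWM product of $\mathcal B$ falls on the pilot frequency $0$, then $f_1+f_2=f$ has no solution in $\mathcal B$. For every $f\in\mathcal B$, the sets $\mathcal B$ and $f-\mathcal B$ are then disjoint. Hence $\mathcal B$ fills at most half of the interval between $0$ and $f$.

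## VI. Conclusion

A notched distributed filter and a strong pilot allow any number of equal-power WDM users to approach their interference-free Shannon rates, with half of the frequency window in use. The bounds are uniform in the block length. When the filter is matched to the power and to the number of users, the sum capacity of the filtered NLS channel therefore grows logarithmically with the total launch power.

The exact pre-log is not determined by Corollary 11. Our proof also does not cover users with unequal power spectral densities, because Lemma 2 needs a white input. Other questions not settled here are how coarse the notches can be, whether lumped filters suffice, and whether one filter can decouple the users at all powers.
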